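# Tuned Link Gains Enable Transient Control with a Logarithmic Margin in Every Connected Leader-follower Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order leader-follower networks whose followers run a linear formation protocol and do not know the prescribed performance bounds. We show that a logarithmic safety margin removes all topological restrictions on transient control, provided that the link gains are tuned. Consider any connected undirected graph with $n\ge3$ agents and algebraic connectivity $\lambda$, and any $\epsilon\in(0,1]$. The unit gains can be raised, by a fraction $\epsilon$ in total, to constant symmetric gains with the following property. All edge errors stay within any common bound that decays at rate at most $\lambda/(4\ln n)$, whenever the initial errors and the load of the inputs on every cut are smaller than that bound by the factor $140\,\epsilon^{-1/2}\ln n$. The gains depend neither on the leaders nor on the bound. Conversely, for every $\epsilon$ there are arbitrarily large graphs on which the orders of this margin and rate are optimal among such gains, even with $n^{0.99}$ freely placed leaders that have full information and unbounded inputs. The gains come from a fixed point theorem, and we do not give an efficient algorithm for them.

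**Keywords:** Leader-follower network, prescribed performance control, link gain design, peak-to-peak gain, cut condition

## 1 Introduction

Many cooperative tasks restrict the whole trajectory of a multi-agent system. For instance, links must not break and vehicles must not collide while a formation is being reached. Nonlinear feedback can enforce such constraints when every agent knows them (Ji and Egerstedt, 2007; Bechlioulis and Rovithakis, 2008). Chen and Dimarogonas (2019, 2023) posed the harder problem in which only the *leaders* know the constraints, while the *followers* run a linear formation protocol. They asked which topologies allow the leaders to keep every edge error inside a prescribed bound.

Their 2023 paper exhibits a local obstruction. If an edge and its neighboring edges all start close to the bound, the followers may push that edge across it before any leader can act. On a tree, this already happens when an edge has three neighboring edges and all four join followers. The resulting topological conditions are very restrictive. They have an analogue for networks without inputs, where the largest edge error is nonincreasing from every initial state exactly when the Ollivier curvature is nonnegative (Münch and Wojciechowski, 2019).

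A designer who faces an unsuitable topology can leave room between the initial errors and the bound, and can tune the link gains. We ask how much room is then needed. With unit gains and no leader input, the overshoot can be of order $\sqrt n$, even on trees (Section 5). Existing gain designs address convergence speed (Xiao and Boyd, 2004), $\mathcal H_\infty$ performance (Farhat et al., 2021) and other spectral measures (Siami and Motee, 2017). Converting these into a bound on every edge at every time loses, in general, a power of $n$.

The closest earlier results are static and concern electrical flows. Schild et al. (2018) proved a *localization* inequality, which bounds the entrywise absolute value of the transfer current matrix by $O(\ln^2 n)$ in spectral norm. Gurel-Gurevich et al. (2026) obtained the optimal order $\ln n$ by a heat kernel and entropy argument. Goranci et al. (2023) combined localization with edge reweighting to construct oblivious routings. The recent preprint arXiv:2612.36280 shows that a single choice of conductances gives an optimal oblivious routing. In control terms, these results concern steady states under constant inputs. They do not bound the overshoot or the response to time-varying inputs. We borrow both the entropy argument and the idea of reweighting. To reach the transient, we extend localization to nonsymmetric matrices and apply it to a directed graph whose vertices are pairs of an agent and a time.

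The contributions are as follows.

i) On every connected graph, an extra fraction $\epsilon$ of link gain yields the margin $O(\epsilon^{-1/2}\ln n)$ at rate $\lambda/(4\ln n)$ (Theorem 2).

ii) With these gains, a cut condition that is necessary for constant inputs becomes, up to the same factor, sufficient for arbitrary time-varying inputs (Lemma 1 and Theorem 2). This determines, up to that factor, how fast the leaders can move the formation (Corollary 2).

iii) The dependence of the margin on $n$ and $\epsilon$, and the rate, are optimal in the worst case over graphs, among constant symmetric gains that are at least one and respect the budget. This remains true for $n^\theta$ leaders with arbitrary inputs, for any fixed $\theta<1$ (Theorem 1).

## 2 Preliminaries and Problem Statement

### 2.1 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge3$ vertices and $m$ edges. After orienting the edges arbitrarily, let $D\in\mathbb R^{n\times m}$ be the incidence matrix, with columns $d_e$. For positive gains $w=(w_e)$, put $W=\operatorname{diag}(w)$ and $L_w=DWD^T$.

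We write $\lambda$ for the smallest nonzero eigenvalue of $L=DD^T$. It satisfies
$$4/n^2\le\lambda\le m. \tag{1}$$
The first inequality follows from Fiedler's bound $\lambda\ge2(1-\cos(\pi/n))$ (Fiedler, 1973), and the second from $\operatorname{tr}L=2m$.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{avg}v$ is the mean of the entries of $v$. For $S\subset\mathcal V$, let $w(\partial S)$ be the total gain of the edges leaving $S$.

**Definition 1 (Cut load).** The cut load of $v\in\mathbb R^n$ is
$$\|v\|_w=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\big|\sum_{i\in S}(v_i-\operatorname{avg}v)\big|}{w(\partial S)}.$$

By the feasible flow theorem (Gale, 1957), $\|v\|_w\le\kappa$ holds if and only if
$$v=(\operatorname{avg}v)\mathbf 1+DW\eta\quad\text{for some }\eta\text{ with }\|\eta\|_\infty\le\kappa. \tag{2}$$

### 2.2 System Description and Proposed Control

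The agents are divided into followers $\mathcal V_F$ and $n_l$ leaders $\mathcal V_L$. Their positions $p_i\in\mathbb R$ obey
$$\dot p_i=-\sum_{j\sim i}w_{ij}\,(p_i-p_j-p_i^{des}+p_j^{des})+b_iu_i,$$
where $b_i=1$ for leaders and $b_i=0$ for followers. The case $w=\mathbf 1$ is the model of Chen and Dimarogonas (2023). With $x=p-p^{des}$, the dynamics and the edge errors are
$$\dot x=-L_wx+v,\qquad v=Bu,\qquad \bar x=D^Tx, \tag{3}$$
where $B$ is the $n\times n_l$ matrix that selects the leaders. In Lemma 1 and Theorem 2, $v$ may be any forcing term, so it can also include disturbances.

A performance function is a positive $C^1$ function $\rho$, and the transient constraint is
$$\|\bar x(t)\|_\infty<\rho(t)\qquad\text{for all }t\ge0. \tag{4}$$
With $T(\xi)=\ln\frac{1+\xi}{1-\xi}$ and $g>0$, the prescribed performance law of Chen and Dimarogonas is
$$u_i=-\frac g\rho\sum_{e}D_{ie}\,T'(\bar x_e/\rho)\,T(\bar x_e/\rho),\qquad i\in\mathcal V_L. \tag{5}$$

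**Definition 2 (Admissible gains).** For $\epsilon\in(0,1]$, let
$$\mathcal W_\epsilon=\Big\{w:\ w_e\ge1\text{ for all }e,\ \ \sum_ew_e\le(1+\epsilon)m\Big\}.$$

Admissible gains satisfy $L_w\succeq L$, so they never lower an eigenvalue of the nominal Laplacian.

**Definition 3 (Margin).** A network with given leaders and gains has *margin $\Gamma$ at rate $\alpha\ge0$* if, for every $x(0)$ with $\|\bar x(0)\|_\infty\le1$, some locally integrable input $u$ gives $\|\bar x(t)\|_\infty\le\Gamma e^{-\alpha t}$ for all $t\ge0$.

The input in this definition may be unbounded and may depend on the entire initial state.

### 2.3 Problem Statement

**Problem 1.** Determine the order of the smallest margin that gains in $\mathcal W_\epsilon$ can guarantee on every connected graph with $n$ vertices. Determine also the decay rate and the leader inputs that are compatible with this margin.

## 3 Necessary Conditions on the Inputs and the Margin

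We first record a restriction on the inputs. We then construct graphs on which every admissible choice of gains needs a large margin.

**Lemma 1.** *If $v$ is constant and $\|\bar x(t)\|_\infty\le\bar\rho$ for all $t\ge0$, then $\|v\|_w\le\bar\rho$.*

**Proof.** For $S\subset\mathcal V$, the quantity $\sum_{i\in S}(x_i-\operatorname{avg}x)$ is bounded, because $\mathcal G$ is connected. Its derivative differs from the constant $\sum_{i\in S}(v_i-\operatorname{avg}v)$ by at most $\bar\rho\,w(\partial S)$. The absolute value of that constant therefore cannot exceed $\bar\rho\,w(\partial S)$. ∎

For infinitely many $N$ there is a 6-regular graph $\mathcal H$ on $N$ vertices with girth at least $\frac23\log_5N$ and algebraic connectivity at least $6-2\sqrt5>1$ (Lubotzky et al., 1988). We combine it with bundles of parallel paths, a standard obstacle for electrical flows (Christiano et al., 2011).

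**Definition 4 (Expanded graph).** Let $k=\lceil\epsilon^{-1/2}\rceil$. Replace each vertex $a$ of $\mathcal H$ by a *cell* $C_a$, consisting of a *hub* $o_a$, one *port* for each of the six edges at $a$, and six *arms*. An arm joins the hub to one port by $k$ internally disjoint paths with $k$ edges each. For each edge $ab$ of $\mathcal H$, join the two corresponding ports by an edge, called a *connector*.

For the rest of this section, $\mathcal G$ is this graph. Each cell has $\nu=7+6k(k-1)$ vertices, so $k^2\le\nu\le7k^2$ and $n=\nu N$. Moreover, $m\le9k^2N$ and $\epsilon k^2\le4$. Hence, for $w\in\mathcal W_\epsilon$,
$$\sum_{e\text{ connector}}w_e\le3N+\epsilon m\le39N. \tag{6}$$

**Lemma 2.** *(a) The expanded graph satisfies $\lambda\ge1/(44k^2)$.*

*(b) Let $w\in\mathcal W_\epsilon$ and $\|L_wy\|_\infty\le\chi$. If $i$ lies on an arm with hub $o$, and $e$ is the connector at the port of that arm, then $|y_i-y_o|\le w_e|d_e^Ty|+k^2\chi$.*

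**Proof.** (a) Call the sum of $(d_e^Ty)^2$ over a set of edges the energy of that set. If $i$ lies on a path of an arm with hub $o$, then $(y_i-y_o)^2$ is at most $k$ times the energy of the path. Summing gives
$$\sum_a\sum_{i\in C_a}(y_i-y_{o_a})^2\le k^2\,y^TLy.$$
If $i$ is a port, averaging over the $k$ paths shows that $(y_i-y_o)^2$ is at most the energy of the arm. Therefore $\sum_{ab}(y_{o_a}-y_{o_b})^2\le3y^TLy$, where the sum runs over the edges of $\mathcal H$. If $y^*$ is the mean of the hub values, the algebraic connectivity of $\mathcal H$ gives $\sum_a(y_{o_a}-y^*)^2\le3y^TLy$. Consequently,
$$\sum_i(y_i-y^*)^2\le(2k^2+6\nu)\,y^TLy\le44k^2\,y^TLy.$$

(b) Orient the paths from the hub to the port, and define the current on an edge as its gain times the increment of $y$. Any two currents on one path differ by at most $(k-1)\chi$.

Let $\delta$ be the value of $y$ at the port minus $y_o$. By symmetry, assume $\delta\ge0$. Each path has an increment of at least $\delta/k$, and its gains are at least one. Its last current is thus at least $\delta/k-(k-1)\chi$. The balance at the port gives
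$$\delta-k(k-1)\chi\le w_e|d_e^Ty|+\chi,$$
which proves the claim for the port.

If the currents on a path do not change sign, all values on that path lie between the two end values. Otherwise, all its increments are at most $(k-1)\chi$ in absolute value, and $|y_i-y_o|\le k^2\chi$. ∎

Fix $\epsilon$ and $\theta\in(0,1)$, and put
$$r=\Big\lfloor\frac{1-\theta}{10}\log_7N\Big\rfloor,\qquad s=\frac{312}{k^2r},\qquad R=s(sI+L_w)^{-1},\qquad\zeta=10^{-6}.$$
The matrix $R=\int_0^\infty se^{-st}e^{-tL_w}\,dt$ is symmetric and stochastic, and it gives a time average of the free response. Below, "large $N$" means larger than a threshold that depends only on $\epsilon$ and $\theta$. For large $N$, the girth of $\mathcal H$ exceeds $4r+2$. Distances are measured in $\mathcal H$, where a ball of radius $j$ has at most $7^j$ vertices.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for large $N$ and every $w\in\mathcal W_\epsilon$, at least $\zeta N/8$ edges $ab$ of $\mathcal H$ have the following property. There are a vector $f_{ab}\in\mathbb R^n$, supported on the cells within distance $2r$ of $\{a,b\}$, and a connector $e_{ab}$ attached to $C_a$ or $C_b$, such that*
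$$\|f_{ab}\|_\infty\le kr,\qquad\|D^Tf_{ab}\|_\infty\le\tfrac12,\qquad|d_{e_{ab}}^TRf_{ab}|\ge c_1kr.$$

**Proof.** *Step 1: the associated random walk travels a distance of order $r$.* Let $X_t$ be the Markov chain with generator $-L_w$ and uniform initial distribution. Let $\tau$ be an independent exponential time with mean $1/s$, and let $Z$ be the distance between the cells of $X_0$ and $X_\tau$.

The chain is stationary, so by (6) it crosses connectors at mean rate at most $78N/n\le78/k^2$. Thus $\mathbb EZ\le r/4$ and $\mathbb P(Z>r)\le1/4$.

In the other direction, $\mathbb P(\tau<1/(4s))\le1/4$. All entries of $e^{-tL_w}$ are at most $1/n+e^{-\lambda t}$, and Lemma 2(a) gives $\lambda/(4s)\ge r/54912$. Hence
$$\mathbb P(Z\le\zeta r)\le\tfrac14+\nu\,7^{\zeta r}\big(1/n+e^{-r/54912}\big)=\tfrac14+o(1).$$
For large $N$, it follows that
$$\mathbb P(\zeta r\le Z\le r)\ge1/3. \tag{7}$$

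*Step 2: test vectors.* Let $\psi(j)=\max\{0,\min\{j,2r-j\}\}$. For adjacent $a,b$ and any vertex $c$ of $\mathcal H$, define
$$g_{ab}(c)=\begin{cases}\psi(\operatorname{dist}(a,c))&\text{if }c\text{ is closer to }a\text{ than to }b,\\-\psi(\operatorname{dist}(b,c))&\text{if }c\text{ is closer to }b\text{ than to }a,\\0&\text{otherwise.}\end{cases}$$
The vertices within distance $2r$ of $\{a,b\}$ induce a tree, so $g_{ab}$ changes by at most one along each edge.

Suppose that $j=\operatorname{dist}(a,c)\in[1,2r]$. Then one neighbor of $a$ is at distance $j-1$ from $c$, and the other five are at distance $j+1$. Thus $\sum_{b\sim a}g_{ab}(c)=5\psi(j)-\psi(j-1)$. For all other $j$ the sum is zero. In every case,
$$\sum_{b\sim a}g_{ab}(c)\ge4\psi(\operatorname{dist}(a,c))-1. \tag{8}$$

Give $f_{ab}$ the value $kg_{ab}(c)$ at each hub $o_c$, and interpolate linearly along the routes of length $2k+1$ between adjacent hubs. The support condition and the first two bounds of the lemma then hold. Moreover, $f_{ba}=-f_{ab}$, and $f_{ab}$ differs from $kg_{ab}(c)$ by at most $k$ on $C_c$.

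Write $\langle y\rangle_a$ for the mean of $y$ on $C_a$, and put $\Delta_{ab}=\langle Rf_{ab}\rangle_a-\langle Rf_{ab}\rangle_b$. Since $\langle Rf\rangle_a=\mathbb E[f(X_\tau)\mid X_0\in C_a]$, (7) and (8) give, for large $N$,
$$\sum_{ab}\Delta_{ab}=\sum_a\sum_{b\sim a}\langle Rf_{ab}\rangle_a\ge Nk\big(4\,\mathbb E\psi(Z)-7\big)\ge\zeta Nkr.$$
The first sum has $3N$ terms, each at most $2kr$. Hence at least $\zeta N/4$ edges satisfy $\Delta_{ab}\ge\zeta kr/6$.

*Step 3: the difference concentrates on a connector.* Call a connector heavy if its gain exceeds $w_0=3432/\zeta$. By (6), there are at most $39N/w_0$ heavy connectors. Discard each edge $ab$ for which a heavy connector is attached to $C_a$ or $C_b$. Each heavy connector eliminates at most 11 edges, so at least $\zeta N/8$ of the edges from Step 2 remain.

For a remaining edge, put $y=Rf_{ab}$. Then $\|L_wy\|_\infty=s\|f_{ab}-y\|_\infty\le624/k$. Let $A$ be the largest value of $|d_e^Ty|$ over the connectors attached to $C_a$ or $C_b$. Pass from $\langle y\rangle_a$ to $\langle y\rangle_b$ through the two hubs and the two ports of $ab$. Lemma 2(b) gives
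$$\zeta kr/6\le\Delta_{ab}\le4(w_0A+624k)+A.$$
Therefore $A\ge c_1kr$ for large $N$, with $c_1=\zeta/(60w_0)$. ∎

The leaders may be able to cancel any one of these amplifications. A dimension count shows that they cannot cancel all of them at once.

**Theorem 1.** *For every $\theta\in(0,1)$ there is $c>0$ such that, for every $\epsilon\in(0,1]$, there are arbitrarily large connected graphs with the following property. For any $w\in\mathcal W_\epsilon$ and any set of at most $n^\theta$ leaders, a margin $\Gamma$ at rate $\alpha\ge0$ must satisfy*
$$\Gamma\ge c\,\frac{\ln n}{\sqrt\epsilon}\Big(1+\frac{\alpha\ln n}{\lambda}\Big). \tag{9}$$

**Proof.** Take the expanded graph with $N$ large. From the edges given by Lemma 3, greedily select
$$q\ge\frac{\zeta N}{96\cdot7^{4r}}$$
edges at pairwise distances greater than $4r$. Their vectors $f_{ab}$ have disjoint supports, and their connectors have no common vertex.

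Let $F\in\mathbb R^{n\times q}$ have the columns $f_{ab}$. Let $E\in\mathbb R^{n\times q}$ have the columns $\pm d_{e_{ab}}$, with signs chosen so that every diagonal entry of $M=E^TRF$ is at least $c_1kr$. Both $E$ and $F$ have orthogonal columns, and $\|R\|\le1$. Hence
$$\|M\|\le\sqrt2\cdot kr\sqrt{2\nu\,7^{2r}}=2kr\sqrt\nu\,7^r.$$

Let $Q$ be the orthogonal projection of $\mathbb R^q$ onto the complement of the range of $E^TRB$. Its corank is at most $n_l$. The choice of $r$ gives $n^\theta7^{5r}=o(N)$, so for large $N$,
$$\operatorname{tr}(QM)\ge c_1krq-n_l\|M\|\ge c_1krq/2.$$
The mean of $\sigma^TQM\sigma$ over $\sigma\in\{-1,1\}^q$ is $\operatorname{tr}(QM)$. We can thus fix $\sigma$ with
$$\sigma^TQM\sigma\ge c_1krq/2. \tag{10}$$

Take $x(0)=F\sigma$. An edge of $\mathcal G$ meets the supports of at most two columns of $F$, so $\|\bar x(0)\|_\infty\le1$. Let $u$ be an input with $\|\bar x(t)\|_\infty\le\Gamma e^{-\alpha t}$. The edge dynamics are
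$$\dot{\bar x}=-D^TDW\bar x+D^TBu.$$
Multiply by $e^{-st}$ and integrate. Since $\bar x$ is bounded, $\int_0^te^{-st'}D^TBu(t')\,dt'$ converges as $t\to\infty$, and its limit has the form $D^TB\hat u$. Using $(D^TDW)D^T=D^TL_w$, we obtain
$$\int_0^\infty se^{-st}\bar x(t)\,dt=D^TR(F\sigma+B\hat u).$$

All entries of $\xi=E^TR(F\sigma+B\hat u)$ are therefore at most $\Gamma s/(s+\alpha)$ in absolute value. Since $Q\xi=QM\sigma$, inequality (10) gives
$$c_1krq/2\le\|\sigma\|\,\|\xi\|\le q\,\Gamma\frac{s}{s+\alpha}.$$
Thus $\Gamma\ge\frac12c_1kr(1+\alpha/s)$. Finally, $k\ge\epsilon^{-1/2}$, Lemma 2(a) gives $1/s\ge r/(13728\lambda)$, and $r\ge\frac{1-\theta}{40}\ln n$ for large $N$. This proves (9). ∎

**Remark 1.** The case $\alpha=0$ bounds the overshoot alone, with no convergence requirement and no disturbance. Inequality (9) also shows that, on these graphs, a margin of order $\epsilon^{-1/2}\ln n$ is compatible only with rates $O(\lambda/\ln n)$.

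## 4 Necessary and Sufficient Conditions up to the Margin

We now show that the orders in Theorem 1 are attained on every connected graph. The first step is a localization inequality for nonsymmetric matrices. Its proof adapts the entropy argument of Gurel-Gurevich et al. (2026), using the standard estimate for entropy dissipation in nonreversible chains (Diaconis and Saloff-Coste, 1996). We write $\delta_i$ for the $i$th coordinate vector.

**Lemma 4.** *Let $\Lambda\in\mathbb R^{N\times N}$ be irreducible, with nonpositive off-diagonal entries and zero row and column sums. Let $(\beta_a)$ be a finite family of vectors, each a multiple of some $\delta_{i_a}-\delta_{j_a}$ with $i_a\ne j_a$, such that*
$$\sum_a(\beta_a^Tf)^2\le f^T\Lambda f\qquad\text{for all }f\in\mathbb R^N. \tag{11}$$
*If $\Lambda y_a=\beta_a$ for all $a$, then every nonnegative vector $z$ satisfies*
$$\sum_{a,b}z_az_b\,|\beta_a^Ty_b|\le4\ln N\,\|z\|^2.$$

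**Proof.** By scaling and continuity, it suffices to prove the bound $2\ln N$ when $\|z\|^2<1/2$. In that case there is a positive probability vector $\mu$ with
$$\mu_i\ge\sum_{a:\,i\in\{i_a,j_a\}}z_a^2\qquad\text{for all }i.$$
Put $M=\operatorname{diag}(\mu)$ and $H_\tau=e^{-\tau M^{-1}\Lambda}M^{-1}$.

The matrix $-M^{-1}\Lambda$ generates an irreducible Markov chain with invariant distribution $\mu$. Thus $H_\tau$ has positive entries for $\tau>0$ and converges exponentially to $\mathbf 1\mathbf 1^T$. Since $M\dot H_\tau=-\Lambda H_\tau$, the vector $\int_0^\infty H_\tau\beta_b\,d\tau$ solves $\Lambda y=\beta_b$. It therefore differs from $y_b$ by a multiple of $\mathbf 1$. From $H_{2\tau}=H_\tau MH_\tau$ we get
$$\beta_a^Ty_b=2\sum_l\mu_l\int_0^\infty(\beta_a^TH_\tau\delta_l)(\beta_b^TH_\tau^T\delta_l)\,d\tau. \tag{12}$$

Fix $l$ and put $f=H_\tau\delta_l$, so that $M\dot f=-\Lambda f$ and $\mu^Tf=1$. The entropy $\Phi=\sum_i\mu_if_i\ln f_i$ is nonnegative and starts at $\ln(1/\mu_l)$. The zero column sums and the inequality $\ln t\ge2(1-t^{-1/2})$ give
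$$-\dot\Phi=\sum_{i\ne j}|\Lambda_{ij}|\,f_j\ln\frac{f_j}{f_i}\ge2\sum_{i\ne j}|\Lambda_{ij}|\big(f_j-\sqrt{f_if_j}\big)=2\sqrt f^{\,T}\Lambda\sqrt f,$$
where the square root is taken entrywise.

We also have $|\beta_a^Tf|=|\beta_a^T\sqrt f|\,(\sqrt{f_{i_a}}+\sqrt{f_{j_a}})$. The Cauchy–Schwarz inequality, (11) and the choice of $\mu$ yield
$$\Big(\sum_az_a|\beta_a^Tf|\Big)^2\le\sqrt f^{\,T}\Lambda\sqrt f\cdot2\mu^Tf\le-\dot\Phi.$$
Therefore
$$\int_0^\infty\Big(\sum_az_a|\beta_a^TH_\tau\delta_l|\Big)^2d\tau\le\ln(1/\mu_l).$$

The same estimate holds for $H_\tau^T=e^{-\tau M^{-1}\Lambda^T}M^{-1}$, because $\Lambda^T$ satisfies the same assumptions as $\Lambda$. Inserting both estimates into (12) and applying Cauchy–Schwarz in $\tau$ gives
$$\sum_{a,b}z_az_b|\beta_a^Ty_b|\le2\sum_l\mu_l\ln(1/\mu_l)\le2\ln N.\qquad∎$$

From now on, $\mathcal G$ is arbitrary and $\alpha=\lambda/(4\ln n)$. Define the symmetric matrix $K(w)\in\mathbb R^{m\times m}$ by
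$$K_{ef}(w)=\sqrt{w_ew_f}\int_0^\infty e^{\alpha t}\,\big|d_e^Te^{-tL_w}d_f\big|\,dt.$$
The absolute value is inside the time integral. This is what allows $K$ to control time-varying inputs, and it is why static localization does not suffice.

**Lemma 5.** *Every $w\in\mathcal W_1$ satisfies $\|K(w)\|\le98\ln n$.*

**Proof.** Since $K$ is symmetric and entrywise nonnegative, it suffices to bound $z^TKz$ for a nonnegative unit vector $z$.

*Step 1: discrete time.* Put $h=1/(4m)$ and $P=I-hL_w$. Since $\sum_ew_e\le2m$, the matrix $P$ is symmetric, stochastic and positive semidefinite, with positive diagonal. By (1), $h\alpha\le1/16$. Define
$$a_j=h\sum_{e,f}z_ez_f\sqrt{w_ew_f}\,|d_e^TP^jd_f|.$$
The expansion $e^{-tL_w}=e^{-t/h}\sum_{j\ge0}(t/h)^jP^j/j!$ gives
$$z^TKz\le\sum_{j\ge0}(1-h\alpha)^{-j-1}a_j. \tag{13}$$
We split this sum at $J=\lceil2\ln n/(h\lambda)\rceil$. By (1), $J\le n^4\ln n+1$, so $2nJ+1\le n^6$.

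*Step 2: the early terms.* Consider a state space with $2J$ copies of $\mathcal V$ and one additional point $*$. Write a vector on it as $y=(y_1,\dots,y_{2J},y_*)$, with $y_l\in\mathbb R^n$. Set $y_0=y_*\mathbf 1$ and define $\Lambda$ by
$$(\Lambda y)_l=y_l-Py_{l-1}\quad(1\le l\le2J),\qquad(\Lambda y)_*=ny_*-\mathbf 1^Ty_{2J}.$$
This matrix has nonpositive off-diagonal entries and zero row and column sums. It is irreducible because $P$ has positive diagonal.

Let $\beta_{e,l}$ be the vector $\sqrt{hw_e}\,d_e$ placed in copy $l$. Both sides of (11) are unchanged when a constant is added to the vector, so we may check (11) with $y_*=0$. Since $P\succeq0$, we have $2y_l^TPy_{l-1}\le y_l^TPy_l+y_{l-1}^TPy_{l-1}$. Hence
$$y^T\Lambda y\ge\sum_ly_l^T(I-P)y_l=\sum_{e,l}(\beta_{e,l}^Ty)^2.$$

The equation $\Lambda y=\beta_{f,l}$ is solved by
$$y_*=0,\qquad y_{l'}=0\ \ (l'<l),\qquad y_{l'}=\sqrt{hw_f}\,P^{l'-l}d_f\ \ (l'\ge l).$$
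The row of $*$ holds because $\mathbf 1^TP^jd_f=0$. Apply Lemma 4 with $z_{e,l}=z_e$, a vector of squared norm $2J$. We obtain
$$\sum_{j=0}^{2J-1}(2J-j)\,a_j\le4\ln(n^6)\cdot2J,$$
and hence $\sum_{j<J}a_j\le48\ln n$.

Since $Jh\alpha\le\frac12+\frac1{16}$, we also have
$$(1-h\alpha)^{-J}\le\exp\frac{Jh\alpha}{1-h\alpha}\le e^{3/5}<2.$$
The terms with $j<J$ thus contribute at most $96\ln n$ to (13).

*Step 3: the late terms.* The matrix $W^{1/2}D^TP^jDW^{1/2}$ is positive semidefinite, so its Frobenius norm is at most its trace. Thus
$$a_j\le h\sum_i\lambda_i(1-h\lambda_i)^j,$$
where $\lambda_i\ge\lambda$ are the nonzero eigenvalues of $L_w$. Summing the geometric series and using $\alpha\le\lambda/2$ gives
$$\sum_{j\ge J}(1-h\alpha)^{-j-1}a_j\le\sum_i\frac{\lambda_i}{\lambda_i-\alpha}\Big(\frac{1-h\lambda_i}{1-h\alpha}\Big)^J\le2n\,e^{-Jh\lambda/2}\le2.$$
Altogether, $z^TKz\le96\ln n+2\le98\ln n$. ∎

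Define the *amplification* of an edge $e$ by
$$c_e(w)=\int_0^\infty e^{\alpha t}\gamma_e(t)\,dt,\qquad\gamma_e(t)=\sum_fw_f\,|d_e^Te^{-tL_w}d_f|.$$
Lemma 5 bounds the mean square of these numbers. To bound their maximum, we spend the additional gain only on edges where the maximum is attained. This is a dynamic version of the reweighting used in the works on oblivious routing cited above.

**Lemma 6.** *For every $\epsilon\in(0,1]$ there is $w\in\mathcal W_\epsilon$ with $\max_ec_e(w)<140\,\epsilon^{-1/2}\ln n$.*

**Proof.** Let $\Omega$ be the simplex of gains with $w_e\ge1$ and $\sum_ew_e=(1+\epsilon)m$. On $\Omega$ we have $|d_e^Te^{-tL_w}d_f|\le2e^{-\lambda t}$, so $c(w)$ is continuous by dominated convergence.

By Brouwer's theorem, the map that sends $w$ to the Euclidean projection of $w+c(w)$ onto $\Omega$ has a fixed point $w$. At this point,
$$c(w)^T(w'-w)\le0\qquad\text{for all }w'\in\Omega.$$
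Put $c^*=\max_ec_e(w)$. If $w_e>1$, then $c_e=c^*$. Otherwise, moving gain from $e$ to a maximizing edge would violate the last inequality.

Since $\sqrt{w_e}\,c_e=(K\sqrt w)_e$, Lemma 5 gives
$$\epsilon m\,(c^*)^2=\sum_e(w_e-1)c_e^2\le\|K\sqrt w\|^2\le(98\ln n)^2\cdot2m.$$
The claim follows from $98\sqrt2<140$. ∎

We can now answer Problem 1.

**Theorem 2.** *Let $\mathcal G$ be any connected graph with $n\ge3$ vertices, let $\epsilon\in(0,1]$, and put*
$$\Gamma=\frac{140\ln n}{\sqrt\epsilon},\qquad\alpha=\frac{\lambda}{4\ln n}.$$
*There are gains $w\in\mathcal W_\epsilon$, depending only on $\mathcal G$ and $\epsilon$, with the following property. Let $\rho$ be any performance function with $\dot\rho\ge-\alpha\rho$, and let $v$ be locally integrable. If*
$$\|\bar x(0)\|_\infty\le\frac{\rho(0)}\Gamma\qquad\text{and}\qquad\|v(t')\|_w\le\frac{\rho(t')}\Gamma\quad\text{for }0\le t'\le t, \tag{14}$$
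*then the solution of (3) satisfies $\|\bar x(t)\|_\infty<\rho(t)$.*

*In particular, the network has margin $\Gamma$ at rate $\alpha$ for every leader set. By Theorem 1, the orders of $\Gamma$ and $\alpha$ are optimal within $\mathcal W_\epsilon$ in the worst case over graphs, for each $\epsilon$ as $n\to\infty$.*

**Proof.** Take $w$ from Lemma 6. Since $d_e^Te^{-\tau L_w}\mathbf 1=0$, the representation (2) gives
$$|d_e^Te^{-\tau L_w}v|\le\gamma_e(\tau)\|v\|_w\qquad\text{for every }v\in\mathbb R^n.$$
The free response tends to zero on every edge. It can therefore be written as
$$d_e^Te^{-tL_w}x(0)=\int_t^\infty d_e^Te^{-\tau L_w}DW\bar x(0)\,d\tau.$$
Variation of constants now yields
$$|\bar x_e(t)|\le\|\bar x(0)\|_\infty\int_t^\infty\gamma_e(\tau)\,d\tau+\int_0^t\gamma_e(\tau)\,\|v(t-\tau)\|_w\,d\tau.$$

The assumption on $\rho$ implies $\rho(t-\tau)\le e^{\alpha\tau}\rho(t)$ for $\tau\le t$, and $\rho(0)\le e^{\alpha\tau}\rho(t)$ for $\tau\ge t$. Using (14), we conclude that
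$$|\bar x_e(t)|\le\frac{\rho(t)}{\Gamma}\int_0^\infty e^{\alpha\tau}\gamma_e(\tau)\,d\tau=\frac{c_e(w)}{\Gamma}\,\rho(t)<\rho(t).$$
The statement on the margin is the case $u=0$ and $\rho(t)=\Gamma e^{-\alpha t}$. ∎

In the next two corollaries, $w$, $\Gamma$ and $\alpha$ are those of Theorem 2, and $\dot\rho\ge-\alpha\rho$. The first shows that the law (5), with a small gain, needs no condition on the topology or on the leader positions.

**Corollary 1.** *Suppose that $\rho\ge\rho_\infty>0$, that $0<g\le\rho_\infty^2/(16m\Gamma)$, and that $\|\bar x(0)\|_\infty\le\rho(0)/(2\Gamma)$. Then, for any leader set, the law (5) ensures (4), and $\bar x(t)\to0$ exponentially.*

**Proof.** For $|\xi|\le1/2$ we have $|T'(\xi)T(\xi)|\le8|\xi|$. As long as $\|\bar x\|_\infty\le\rho/2$, it follows that
$$\|Bu\|_w\le\|Bu\|_1\le\frac{16mg}{\rho_\infty^2}\|\bar x\|_\infty\le\frac{\|\bar x\|_\infty}{\Gamma}.$$
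Put $\tilde\rho(t)=\frac12\rho(0)e^{-\alpha t}$, which is at most $\rho(t)/2$. If $\|\bar x\|_\infty$ reached $\tilde\rho$, then (14) would hold for $\tilde\rho$ up to the first such time. This would contradict Theorem 2. Hence the solution exists for all time and satisfies $\|\bar x\|_\infty<\tilde\rho$. ∎

The second corollary concerns moving the formation. Suppose that $\mathcal V_F$ and $\mathcal V_L$ are nonempty, and put
$$\iota=\min_{\emptyset\ne S\subseteq\mathcal V_F}\frac{w(\partial S)}{|S|}.$$
Since $w_e\ge1$, this is at least the corresponding isoperimetric constant of the unweighted graph.

**Corollary 2.** *If $\|\bar x(0)\|_\infty\le\rho(0)/\Gamma$, the leaders can give the centroid any measurable velocity $\omega(t)$ with $|\omega(t)|\le\iota\rho(t)/\Gamma$ while maintaining (4). Conversely, no leader input sustains a constant centroid velocity with $|\omega|>\iota\bar\rho$ while keeping $\|\bar x(t)\|_\infty\le\bar\rho$ for all $t\ge0$.*

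**Proof.** Merge all leaders into one vertex and apply the feasible flow theorem. This gives $\eta$ with $\|\eta\|_\infty\le1/\iota$ and $(DW\eta)_i=-1$ for every follower $i$. The vector $v=\omega(\mathbf 1+DW\eta)$ is supported on the leaders. It has mean $\omega$ and cut load at most $|\omega|/\iota$, so Theorem 2 applies.

For the converse, let $S\subseteq\mathcal V_F$. Bounded edge errors imply $\sum_{i\in S}x_i(t)=|S|\omega t+O(1)$. The derivative of this sum is at most $\bar\rho\,w(\partial S)$ in absolute value, so $|\omega|\le\iota\bar\rho$. ∎

**Remark 2.** An error $\eta_e(t)$ in the relative measurement shared by the two ends of edge $e$ contributes $-DW\eta$ to $v$. Its cut load is at most $\|\eta\|_\infty$, so Theorem 2 also bounds the peak-to-peak gain from such errors to the edge errors.

For this gain, the logarithm cannot be removed by any positive gains, whatever their budget. This is a standard girth argument. On the graph $\mathcal H$, with $u=0$, the steady-state response is $-\Pi\eta$, where $\Pi=D^TL_w^\dagger DW$. The rows of $I-\Pi$ are circulations, and its trace exceeds $2m/3$. Decomposing a row with diagonal entry above $2/3$ into cycles shows that its $\ell_1$ norm is at least $2/3$ of the girth.

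**Remark 3.** Edge-dependent bounds $\ell_e\rho(t)$, with $1\le\ell_e\le\kappa$, are handled by the same proof. Use the budget $\sum_ew_e\ell_e^2\le(1+\epsilon)\sum_e\ell_e^2$ and the capacities $w_e\ell_e$ in Definition 1. In Lemma 5, take $h=1/(4\kappa^2m)$. In Lemma 6, use the variables $w_e\ell_e^2$ and the amplifications $(Kz)_e/z_e$ with $z_e=\ell_e\sqrt{w_e}$. The margin becomes $O(\epsilon^{-1/2}\ln(n\kappa))$.

## 5 Examples

The following two examples show that tuning the gains is essential in Theorem 2.

**Two teams joined by one link.** Each team consists of a hub and $k$ pendant paths with $k$ edges each. One link joins the two hubs, so $n=2k^2+2$. Let $u=0$.

First take unit gains. Let $x(0)$ be the signed distance from the midpoint of the link, so that $\|\bar x(0)\|_\infty=1$ and $\|x(0)\|_\infty=A:=k+\frac12$. Put $s=1/(8k^2)$ and $y=s(sI+L)^{-1}x(0)$, and let $\xi$ be the difference of $y$ across the link. By antisymmetry, $y$ equals $\xi/2$ at the positive hub. Since $\|Ly\|_\infty\le2sA$, we have
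$$y_i\le\xi/2+2k^2sA=\xi/2+A/4$$
throughout the positive team. The mean of $x(0)$ on that team is at least $A/2$. Summing $Ly=s(x(0)-y)$ over the team gives
$$\xi\ge s(k^2+1)(A/4-\xi/2),$$
and hence $\xi\ge A/34$. Since $\xi$ is a time average of the link error, the overshoot is at least of order $\sqrt n$.

Now raise the gain of the link to $k$, which costs a fraction less than $1/(2k)$ of the total gain. Decompose the state into its average over the paths of each team and the remainder. The average evolves as a path graph whose edges all have total gain $k$. The remainder evolves on separate unit-gain paths with the hub fixed at zero. In both systems, the edge errors obey a maximum principle. If $\|\bar x(0)\|_\infty\le1$, they start below $1$ and $2$, respectively. Thus $\|\bar x(t)\|_\infty\le3$ for all $t$.

**Two leaders stretching a formation.** Join two leaders by a direct link and by $k\ge2$ internally disjoint paths with $k$ edges each, so that $n=k(k-1)+2$. Let the leaders apply the inputs $U$ and $-U$.

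With unit gains, the cut load is $|U|/(k+1)$. The effective resistance between the leaders is $1/2$, so the error on the direct link tends to $|U|/2$. The cut condition of Lemma 1 therefore falls short of being sufficient by a factor of order $\sqrt n$. With the gains of Theorem 2 for $\epsilon=1$, the factor is $O(\ln n)$, and $U$ may vary arbitrarily in time.

## 6 Conclusions

We have shown that every connected undirected network of first-order agents admits constant link gains under which transient constraints hold with a margin of order $\epsilon^{-1/2}\ln n$, where $\epsilon$ is the fraction of additional gain. The followers remain linear and need no knowledge of the bounds. The inputs are restricted only by a cut condition. In the worst case over graphs, neither another admissible choice of gains nor $n^\theta$ fully informed leaders, with $\theta<1$ fixed, can improve the order of the margin or of the associated rate.

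We have not optimized the constants. Two questions remain open. The first is whether the gains of Lemma 6 can be computed in polynomial time, or in a distributed way. The second is how far the disturbance-free overshoot can be reduced when gains may be asymmetric or smaller than their nominal values, a case that Theorem 1 does not cover.

## References

Bechlioulis, C. P. and Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control* 53(9), 2090–2099.

Chen, F. and Dimarogonas, D. V. (2019). Consensus control for leader-follower multi-agent systems under prescribed performance guarantees. arXiv:1904.12771.

Chen, F. and Dimarogonas, D. V. (2023). On topological conditions for enabling transient control in leader-follower networks. arXiv:2312.03246.

Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A. and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proceedings of STOC*.

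Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* 6(3), 695–750.

Farhat, O., Abou Jaoude, D. and Hudoba de Badyn, M. (2021). $\mathcal H_\infty$ network optimization for edge consensus. arXiv:2107.02595.

Fiedler, M. (1973). Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal* 23, 298–305.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1073–1082.

Goranci, G., Henzinger, M., Räcke, H., Sachdeva, S. and Sricharan, A. R. (2023). Electrical flows for polylogarithmic competitive oblivious routing. arXiv:2303.02491.

Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.

Ji, M. and Egerstedt, M. (2007). Distributed coordination control of multiagent systems while preserving connectedness. *IEEE Transactions on Robotics* 23(4), 693–703.

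Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* 8(3), 261–277.

Münch, F. and Wojciechowski, R. K. (2019). Ollivier Ricci curvature for general graph Laplacians: heat equation, Laplacian comparison, non-explosion and diameter bounds. *Advances in Mathematics* 356, 106759.

Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. *Proceedings of SODA*. arXiv:1708.01632.

Siami, M. and Motee, N. (2017). Growing linear consensus networks endowed by spectral systemic performance measures. arXiv:1706.07832.

*Single electrical routing is an optimal oblivious routing* (2026). Preprint, arXiv:2612.36280.

Xiao, L. and Boyd, S. (2004). Fast linear iterations for distributed averaging. *Systems & Control Letters* 53(1), 65–78.
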